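\documentclass[letterpaper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A Closed-Form Convergence Proof for\\
Distributed Koopman Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Azarbahram,
Liu and Incremona for distributed Koopman operator learning from spatially
partitioned data. The variables that the agents exchange obey an autonomous
recursion with a symmetric matrix, so the Koopman estimate is an explicit
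sum of geometric series. The step-size threshold and the convergence rate
are read off from this sum, and adding up the agents' updates shows that
its limit solves the normal equations. The spectral theorem for symmetric
matrices is the only result invoked. The theorem is recovered in full, for
data of any rank, and the error bound also holds at the endpoint rate that
the original statement leaves out.
\end{abstract}

\section{Introduction}

The Koopman operator describes a nonlinear system through its linear action
on observables~\cite{koopman}. Extended dynamic mode decomposition (EDMD)
approximates it from data by solving a least-squares
problem~\cite{williams}. When several sensors each observe part of a scene,
the data of this problem are spread over a network. Azarbahram, Liu and
Incremona~\cite{source} proposed a distributed iteration for this setting
and used it to forecast obstacles for a predictive controller. Their main
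theorem~\cite[Theorem~1]{source} states that the iteration converges
exponentially to an EDMD solution for all step sizes below an explicit
threshold.

Distributed least squares with partitioned unknowns has been studied in
several forms. The continuous-time algorithm in~\cite{zeng} is derived from
a constrained optimization problem. The flows in~\cite{huang} track the
residual by dynamic average consensus and are analyzed through the
eigenvalues of a nonsymmetric three-by-three block matrix. The algorithm
in~\cite[Eq.~(24)]{liu} reduces, for a single block of equations, to the
iteration of~\cite{source} applied to one row of the unknown matrix. Its
analysis rests on Karush--Kuhn--Tucker (KKT) conditions and a theory of
semi-Hurwitz and semi-Schur matrices, and covers sufficiently small step
sizes. The proof in~\cite{source} uses the same tools. It is the only
earlier proof of the full statement known to us.

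We instead solve the iteration in closed form. Substituting one update into
the other removes the Koopman estimate and leaves a recursion governed by a
Gram matrix plus a Laplacian. The positive eigenvalues of this matrix give
convergence, and its kernel gives optimality.

The ingredients have precedents. A Gram matrix plus a Laplacian occurs as a
diagonal block in~\cite[Eqs.~(7) and~(21)]{huang}, where optimality is also
expressed by the normal equations. The conserved sum used below is the
usual invariant of dynamic average consensus~\cite{kia}, which underlies
the methods in~\cite{huang,cola}. Summing a geometric series on each
eigenspace is the classical treatment of Landweber's
iteration~\cite{landweber}. The contribution here is to show that these
devices suffice for the whole theorem.

Section~II sets up the problem, and Section~III contains the complete
proof. Section~IV works out an example and compares the proof with earlier
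ones. Section~V concludes.

\medskip
\paragraph*{Notations and definitions}
We write $\N=\{0,1,\dots\}$ and use the convention $0^0=1$. The symbols
$\otimes$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\Lambda(\cdot)$ stand for the
Kronecker product, Frobenius norm, spectral norm and spectrum. For an
undirected graph $G=(\cP,\cE)$ on $\cP=\{1,\dots,p\}$, the set $\cE$
contains each edge in both orientations, and $N(i)$ is the set of neighbors
of $i$. The Laplacian of $G$ is the symmetric matrix $L$ given by
$(Lv)_i=\sum_{j\in N(i)}(v_i-v_j)$.

\section{Preliminaries and Problem Statement}

\subsection{Koopman operator preliminaries}

Evaluate $n$ observables at $N$ states of a dynamical system and at their
successors, and store the values in $X,Y\in\R^{n\times N}$, respectively.
An EDMD approximation of the Koopman operator is a solution of
\begin{equation}\label{eq:ls}
\min_{K\in\R^{n\times n}}\|Y-KX\|_F^2 .
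\end{equation}
Any $K$ that satisfies the normal equations
\begin{equation}\label{eq:normal}
(Y-KX)X^\top=0
\end{equation}
solves~\eqref{eq:ls}, because then, for every $D\in\R^{n\times n}$,
\[
\|Y-(K+D)X\|_F^2=\|Y-KX\|_F^2+\|DX\|_F^2 .
\]

\subsection{Problem statement}

The data and the unknown are divided among $p$ agents as
\[
X=\begin{bmatrix}X_1\\ \vdots\\ X_p\end{bmatrix},\quad
Y=\begin{bmatrix}Y_1\\ \vdots\\ Y_p\end{bmatrix},\quad
K=\begin{bmatrix}K_1&\cdots&K_p\end{bmatrix},
\]
where $X_i,Y_i\in\R^{n_i\times N}$ and $K_i\in\R^{n\times n_i}$ belong to
agent $i$. The agents must solve~\eqref{eq:ls} while communicating only
along the edges of a connected undirected graph $G$. The matrices $X$ and
$Y$ are arbitrary, so the minimizer need not be unique and the minimum need
not be zero.

\section{Main Results}

\subsection{Distributed Koopman learning algorithm}

Set
\begin{gather*}
\bm X=\diag(X_1,\dots,X_p),\quad \bm Y=\diag(Y_1,\dots,Y_p),\\
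\bL=L\otimes I_N,
\end{gather*}
and let $\bm Y_i\in\R^{n\times N}$ be the $i$-th block column of $\bm Y$,
so that $\sum_i\bm Y_i=Y$. In the algorithm of~\cite{source}, agent $i$
keeps an additional variable $S_i\in\R^{n\times N}$ and iterates
\begin{subequations}\label{eq:algo}
\begin{align}
K_i^+&=K_i-\alpha S_iX_i^\top,\label{eq:algoK}\\
S_i^+&=S_i+(K_i^+-K_i)X_i-\alpha\sum_{j\in N(i)}(S_i-S_j),\label{eq:algoS}
\end{align}
\end{subequations}
with step size $\alpha>0$ and initial values
\begin{equation}\label{eq:init}
K_i(0)=0,\qquad S_i(0)=-\bm Y_i .
\end{equation}
The constants in the theorem are expressed through
\[
\bM:=-\begin{bmatrix}\bm X\bm X^\top&\bm X\bL\\
\bm X^\top&\bL\end{bmatrix}.
\]

\subsection{Convergence analysis}

We work with the symmetric matrix
\[
\bH:=\bm X^\top\bm X+\bL .
\]
For any $Z=[\,Z^{(1)}\ \cdots\ Z^{(p)}\,]$ whose blocks have $N$ columns,
\begin{equation}\label{eq:form}
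\tr(Z\bH Z^\top)=\|Z\bm X^\top\|_F^2
+\frac12\sum_{(i,j)\in\cE}\|Z^{(i)}-Z^{(j)}\|_F^2 ,
\end{equation}
so $\bH$ is positive semidefinite. Let $\mu_1<\dots<\mu_r$ be its distinct
positive eigenvalues. There is at least one unless $p=1$ and $X=0$. We set
that case aside: there $\bM=0$, the constants below are undefined, and
$K(t)\equiv0$ is already optimal.

The following lemma serves only to translate the constants from $\bM$
to $\bH$.

\begin{lemma}\label{lem:spec}
$\Lambda(\bM)\setminus\{0\}=\{-\mu_1,\dots,-\mu_r\}$.
\end{lemma}

\begin{proof}
We have $-\bM=UV$ and $\bH=VU$ for
\[
U=\begin{bmatrix}\bm X\\ I_{Np}\end{bmatrix},\qquad
V=\begin{bmatrix}\bm X^\top&\bL\end{bmatrix}.
\]
As is well known, $UV$ and $VU$ have the same nonzero eigenvalues: if
$UVw=\lambda w\neq0$, then $Vw\neq0$ and $VU(Vw)=\lambda Vw$, and likewise
with $U$ and $V$ exchanged.
\end{proof}

The next statement is~\cite[Theorem~1]{source}, with the endpoint rate
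included.

\begin{thm}\label{thm:main}
Let $G$ be undirected and connected. Then
\[
\alpha_{\max}:=-\max_{\lambda\in\Lambda(\bM)\setminus\{0\}}
\frac{2\re(\lambda)}{|\lambda|^2}>0 .
\]
If $0<\alpha<\alpha_{\max}$, then
\[
\rho_{\max}:=\max_{\lambda\in\Lambda(\bM)\setminus\{0\}}
\sqrt{1+2\alpha\re(\lambda)+\alpha^2|\lambda|^2}<1,
\]
and there are a solution $K_\infty$ of~\eqref{eq:ls} and a constant $c$
such that the iterates of~\eqref{eq:algo}--\eqref{eq:init} satisfy
\begin{equation}\label{eq:rate}
\|K(t)-K_\infty\|_F\le c\,\rho_{\max}^{\,t}\qquad\forall t\in\N .
\end{equation}
In particular, $K(t)$ converges exponentially with every rate
$\rho>\rho_{\max}$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:spec},
\[
\alpha_{\max}=\frac{2}{\mu_r}>0,\qquad
\rho_{\max}=\max_{1\le k\le r}|1-\alpha\mu_k|,
\]
so $\rho_{\max}<1$ for $0<\alpha<\alpha_{\max}$.

Expand the rows of $\bm Y$ in eigenvectors of $\bH$ to write
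\[
\bm Y=Z_0+\sum_{k=1}^rZ_k,\qquad Z_0\bH=0,\quad Z_k\bH=\mu_kZ_k .
\]
For $Z=Z_0$, both terms on the right of~\eqref{eq:form} must vanish. Since
$G$ is connected, there is therefore an $R\in\R^{n\times N}$ with
\begin{equation}\label{eq:kernel}
Z_0=\begin{bmatrix}R&\cdots&R\end{bmatrix},\qquad
RX^\top=Z_0\bm X^\top=0 .
\end{equation}

\emph{Convergence.} Let $S=[\,S_1\ \cdots\ S_p\,]$. After
\eqref{eq:algoK} is substituted into~\eqref{eq:algoS}, the algorithm reads
\[
K^+=K-\alpha S\bm X^\top,\qquad S^+=S(I-\alpha\bH),
\]
with $K(0)=0$ and $S(0)=-\bm Y$. Hence
\begin{equation}\label{eq:S}
S(t)=-Z_0-\sum_{k=1}^r(1-\alpha\mu_k)^tZ_k .
\end{equation}
Insert this into $K(t)=-\alpha\sum_{s=0}^{t-1}S(s)\bm X^\top$. The term
$Z_0$ drops out by~\eqref{eq:kernel}, and the geometric sums give
\begin{equation}\label{eq:K}
K(t)=\sum_{k=1}^r\frac{1-(1-\alpha\mu_k)^t}{\mu_k}\,Z_k\bm X^\top .
\end{equation}
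Thus~\eqref{eq:rate} holds with
\[
K_\infty=\sum_{k=1}^r\frac{Z_k\bm X^\top}{\mu_k},\qquad
c=\sum_{k=1}^r\frac{\|Z_k\bm X^\top\|_F}{\mu_k}.
\]

\emph{Optimality.} Sum~\eqref{eq:algoS} over $i$. The neighbor terms cancel
because $G$ is undirected, so $KX-\sum_iS_i$ is constant in time.
By~\eqref{eq:init}, its value is $Y$. By~\eqref{eq:S}
and~\eqref{eq:kernel}, $S_i(t)\to-R$ for every $i$, and therefore
$K_\infty X+pR=Y$. Consequently
\[
(Y-K_\infty X)X^\top=pRX^\top=0,
\]
which is~\eqref{eq:normal}.
\end{proof}

\begin{remark}
It is suggested in~\cite[Remark~1]{source} that a step size be chosen from
local data norms and a bound on the Laplacian. Identity~\eqref{eq:form}
gives an explicit rule. Using
$\|Z^{(i)}-Z^{(j)}\|_F^2\le2\|Z^{(i)}\|_F^2+2\|Z^{(j)}\|_F^2$, we obtain
\[
\mu_r\le\beta:=\max_{i\in\cP}\bigl(\|X_i\|_2^2+2|N(i)|\bigr).
\]
Every $\alpha\in(0,2/\beta)$ is therefore admissible, and the agents can
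find $\beta$ by max-consensus on one scalar.
\end{remark}

\section{Case-Study and Comparison}

\subsection{An exactly solvable network}

Take two adjacent agents with $N=n_1=n_2=1$ and $X=Y=[\,1\ \ 1\,]^\top$.
Then $\bm X=\bm Y=I_2$, and $\bH=I_2+L$ has eigenvalues $1$ and $3$. Here
$Z_0=0$ and
\[
Z_1=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
Z_2=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
Formula~\eqref{eq:K}, whose derivation is valid for every $\alpha>0$,
becomes
\[
K(t)=\bigl(1-(1-\alpha)^t\bigr)Z_1+\frac{1-(1-3\alpha)^t}{3}\,Z_2 .
\]
This converges exactly when $\alpha<2/3=\alpha_{\max}$, and then
\[
\|K(t)-K_\infty\|_F^2=(1-\alpha)^{2t}+\tfrac19(1-3\alpha)^{2t}.
\]
Hence neither $\alpha_{\max}$ nor $\rho_{\max}$ can be improved in general.
The limit $Z_1+Z_2/3$ differs from the minimum-norm solution
of~\eqref{eq:ls}, which is $Z_1$. A distributed estimate can thus be
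optimal and still stay away from the pseudoinverse solution.

\subsection{Comparison with other convergence proofs}

The proof in~\cite{source} begins with a lemma that uses Lagrange
multipliers to identify~\eqref{eq:ls} with a constrained problem in two
matrix variables. It then derives coupled error dynamics governed by the
nonsymmetric matrix $\bM$. It states, leaving the verification to the
reader, that $\bM$ is semi-Hurwitz: its nonzero eigenvalues have negative
real parts and its zero eigenvalue is non-defective. Convergence is then
imported from~\cite{liu}, and the limit is checked against the KKT
conditions.

The proof above needs no auxiliary problem, multipliers or imported
convergence result. It never takes powers of $I+\alpha\bM$, so the Jordan
structure of $\bM$ plays no role.

One could also obtain a symmetric system by introducing a slack variable
multiplied by $\bL^{1/2}$ and viewing the iteration as gradient descent, as
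in the derivation in~\cite[Section~III]{liu}. That route requires a change
of variables, the equivalence of the enlarged problem with~\eqref{eq:ls},
and a convergence result for singular quadratics, in addition to a
counterpart of Lemma~\ref{lem:spec}. The recursion for $S$ is symmetric as
it stands, which makes the enlargement unnecessary.

\section{Conclusion}

The distributed Koopman iteration of~\cite{source} has the closed-form
solution~\eqref{eq:S}--\eqref{eq:K}, obtained by diagonalizing one
symmetric matrix. Together with one conserved sum, this proves convergence
to an EDMD solution on the whole interval $0<\alpha<\alpha_{\max}$, at the
rate $\rho_{\max}$, with no rank assumption on the data.

\end{document}
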